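# Instance-Optimal Off-Policy Evaluation and the Price of Not Knowing the Behavior Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are lost in off-policy evaluation for $k$-armed bandits when the behavior policy is unknown. The benchmark is an oracle that knows each action probability approximately, from below within a factor $1-\delta$ and from above within a factor $\Gamma$. First, we construct one estimator that uses no knowledge of the behavior policy and is instance-optimal when $\Gamma\gtrsim\log^2k$. For every target policy, behavior policy and sample size, it attains the oracle's minimax risk up to a constant, using about $(\frac2\pi\log\log k)^2$ times as many samples. Second, we prove that every estimator must pay this factor, and that the constant $2/\pi$ is sharp as $\delta\to0$. Third, we show that $\log^2k$ is the accuracy at which knowledge becomes valuable: for smaller $\Gamma$, the price is $k^{\Theta(1/\sqrt\Gamma)}$ up to the factor above. Finally, we show that adapting to the minimum exploration probability alone costs only a constant factor, which answers a question of Ma, Zhu, Jiao and Wainwright.

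## 1 Introduction

Off-policy evaluation (OPE) is the problem of estimating the value of a target policy from data logged under a different behavior policy. When the logging probabilities are known, the bandit version is well understood. Ma, Zhu, Jiao and Wainwright [MZJW21] showed that a Switch estimator is minimax optimal for every pair of policies and every sample size.

Often the logging probabilities were not recorded, or can only be guessed from a model. For this case, the same paper proves a negative result. When the target is uniform on $k$ actions, every estimator can have mean-squared error of order $k/\log k$ times that of an oracle that knows the behavior policy exactly. We ask what kind of knowledge produces this gap, and what can be guaranteed on each instance without it.

### 1.1 Gaps in the understanding of unknown behavior policies

**Optimality on every instance.** A guarantee that the risk is within a factor $k$ of an oracle says little when $k$ is large. The sharper guarantee of [MZJW21], for its Chebyshev estimator, depends on the behavior policy only through its smallest probability. One rarely played action makes it vacuous. Is there an estimator that is nearly optimal at every behavior policy, as the Switch estimator is in the known case?

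**Exact vs. approximate knowledge.** Side information about the behavior policy is seldom exact. How accurate must it be to help, and how many samples is it then worth?

**Adaptation.** The Chebyshev estimator must be given the minimum exploration probability. Whether this can be avoided, and at what price, was left open in [MZJW21, Section 5].

### 1.2 Contributions and organization

We compare an estimator that has $n$ samples and no side information with an oracle that has $m$ samples and knows the behavior policy to accuracy $\Gamma$. The price of ignorance is the ratio $n/m$ needed to match the oracle's risk, up to a constant, on all instances. Write
$$\kappa_k:=\Big(\frac2\pi\log\log k\Big)^2 .$$

**An instance-optimal estimator.** Theorem 1 bounds the risk of a new estimator, built from Laguerre polynomials, by an explicit function of the two policies. Theorem 2 bounds the oracle's risk from below by the same function. Together they show that the price is at most about $\kappa_k$ when $\Gamma\gtrsim\log^2k$, and at most of order $\kappa_kk^{2/\sqrt\Gamma}$ in general. They need no assumption on overlap, on the target or on the sample size.

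**Matching impossibility results.** Theorem 3 shows that no estimator, linear or not, improves on $\kappa_k$. It also shows that a factor $k^{c/\sqrt\Gamma}$ is necessary when $\Gamma\ll\log^2k$.

**Adaptation to the minimum probability.** Theorem 4 shows that an oracle that knows only the minimum exploration probability can be matched at constant cost.

Section 2 formulates the problem, Section 3 states the results, and Section 4 proves them. Four lemmas are proved in the appendices.

### 1.3 Related work

**Finite-sample OPE.** Minimax analysis of bandit OPE was developed in [LMS15, WAD17], and [MZJW21] is the closest predecessor of this paper. Zeng et al. [ZBHK24] give worst-case bounds for treatment effects with many discrete covariates and unknown propensities. These works do not give local optimality at each unknown behavior policy.

**Estimating the unseen.** Bias correction by count-dependent weights and lower bounds by moment matching come from work on support size [WY19]. Laguerre polynomials and Bessel functions appear in the analysis of smoothed Good–Toulmin estimators [OSW16]. Polyanskiy and Wu [PW19] use complex analysis for related minimax problems. Eden et al. [EIN+21] showed that constant-factor predictions of the probabilities reduce the worst-case sample complexity of support estimation polynomially, with a nearly matching lower bound. The oracle in Theorem 3(b) uses their idea of fitting a Chebyshev polynomial to each predicted interval. Our comparison holds instance by instance and tracks the accuracy $\Gamma$.

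**Analytic tools.** The factor $\log\log k$ reflects the classical limit on the decay of band-limited functions and polynomials [Ing34, IT90]. We tune our estimator by Lepski's method [Lep90].

**Notation.** Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\log_+x=\max\{\log x,0\}$. We write $q_j(\lambda)=e^{-\lambda}\lambda^j/j!$. Positive constants $c,C$ may change from line to line, and subscripts show what they depend on.

## 2 Background and problem formulation

### 2.1 Observation model

There are $k\ge3$ actions. Action $a$ has a reward distribution $f(\cdot\mid a)$ on $[0,1]$ with mean $r_a$. We observe $n$ i.i.d. pairs $(A_i,R_i)$ with $A_i\sim\pi_{\mathsf b}$ and $R_i\sim f(\cdot\mid A_i)$. The target policy $\pi_{\mathsf t}$ is known, and we abbreviate $t_a=\pi_{\mathsf t}(a)$. The goal is to estimate $V=\sum_at_ar_a$. Sums involving $t_a$ run over the support of $\pi_{\mathsf t}$.

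### 2.2 Local minimax risk and competitive ratio

For $\delta\in(0,\frac12]$ and $\Gamma\in[4,\infty]$, define the set of policies
$$\mathcal N_{\delta,\Gamma}(\pi_{\mathsf b})=\{\pi:(1-\delta)\pi_{\mathsf b}\le\pi\le\Gamma\pi_{\mathsf b}\}.$$
When $\Gamma=\infty$ the upper constraint is dropped. The set then describes logs in which a fraction $\delta$ of the actions may come from an arbitrary other policy. The *local minimax risk* with $m$ samples is
$$\mathcal R^{\delta,\Gamma}_m(\pi_{\mathsf t};\pi_{\mathsf b})=\inf_{\widehat V}\ \sup_{\pi\in\mathcal N_{\delta,\Gamma}(\pi_{\mathsf b}),\,f}\mathbb E_{(\pi\otimes f)^m}\big[(\widehat V-V)^2\big].$$
The estimator in this infimum may depend on $\pi_{\mathsf b}$. For an estimator $\widehat V$ that uses $n$ samples and does not depend on $\pi_{\mathsf b}$, define
$$\mathcal C^{\delta,\Gamma}_{n,m}(\widehat V;\pi_{\mathsf t})=\sup_{\pi_{\mathsf b},\,f}\frac{\mathbb E_{(\pi_{\mathsf b}\otimes f)^n}[(\widehat V-V)^2]}{\mathcal R_m^{\delta,\Gamma}(\pi_{\mathsf t};\pi_{\mathsf b})}.$$
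The worst-case competitive ratio of [MZJW21] corresponds to $m=n$ and the neighborhood $\{\pi_{\mathsf b}\}$.

### 2.3 Estimators with count-dependent weights

Given $\eta\in(0,\frac12]$, our estimators first draw $N\sim\mathsf{Poi}((1-\eta)n)$. They return $0$ if $N>n$, and otherwise use the first $N$ observations. We may therefore treat the action counts as independent, with
$$N_a\sim\mathsf{Poi}(\mu_a),\qquad\mu_a=(1-\eta)n\pi_{\mathsf b}(a),$$
at an additive cost of $\mathbb P(N>n)\le e^{-\eta^2n/2}$ in mean-squared error. All our theorems concern the original model with a fixed sample size.

Let $\widehat r_a$ be the average observed reward of action $a$. For functions $h_a$ with $h_a(0)=1$, set
$$\widehat V[h]=\sum_at_a\widehat r_a\{1-h_a(N_a)\}.$$
Unobserved actions contribute zero, and
$$\mathbb E\widehat V[h]-V=-\sum_at_ar_a\,\mathbb Eh_a(N_a).\tag{1}$$
The plug-in estimator is the case $h_a(j)=\mathbb 1\{j=0\}$.

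## 3 Main results

Our bounds use the following measure of difficulty. For $\varepsilon>0$, let $L_a(\varepsilon)=\log_+(\varepsilon/t_a)$. For a vector $\lambda\in\mathbb R_+^k$ of expected counts, let $\mathcal E(\lambda)$ be the smallest $\varepsilon>0$ such that
$$\sum_a\frac{t_a^2}{1+\lambda_a}\le\varepsilon^2\qquad\text{and}\qquad\sum_at_a\exp\Big(-2\sqrt{\lambda_aL_a(\varepsilon)}-9\lambda_a\Big)\le\varepsilon.\tag{2}$$
Both sums are continuous and nonincreasing in $\varepsilon$ and in $\lambda$. Hence (2) holds exactly when $\varepsilon\ge\mathcal E(\lambda)$, and $\mathcal E$ is nonincreasing with values in $(0,1]$.

The first sum accounts for reward noise, and the second for actions that may go unobserved. The constant $9$ is a convenience. The constant $2$ is needed for the sharp threshold.

### 3.1 The Laguerre estimator

Let $\mathsf L_j$ be the Laguerre polynomials and $J_0$ the Bessel function of order zero. We use two classical facts [Sze75, (5.1.16) and (7.21.3)]: for $x,\mu\ge0$,
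$$\sum_{j\ge0}q_j(\mu)\mathsf L_j(x)=J_0(2\sqrt{\mu x}),\qquad|\mathsf L_j(x)|\le e^{x/2}.$$
Given a level $L\ge0$ and a *mixing variable* $U\in[0,1]$, define the weights
$$h(j)=(1-\eta)^j\,\mathbb E\,\mathsf L_j\big((1-\eta)LU^2\big).\tag{3}$$
Then $h(0)=1$, and the two facts give
$$|h(j)|\le(1-\eta)^je^{(1-\eta)L/2},\qquad\mathbb Eh(\mathsf{Poi}(\mu))=e^{-\eta\mu}\,\mathbb EJ_0\big(2(1-\eta)\sqrt{\mu L}\,U\big).\tag{4}$$

Let $\varepsilon_i=2^{-i}$ for $0\le i\le\lceil\log_2(e^{11}+2n)\rceil$. Let $\widehat V_i$ be the estimator $\widehat V[h]$ in which action $a$ has weights (3) at level $L_a(\varepsilon_i)$. Given a constant $K$, set
$$\hat\imath=\max\big\{i:\ |\widehat V_l-\widehat V_{l-1}|\le3(K+1)\varepsilon_l\ \text{ for all }1\le l\le i\big\},\tag{5}$$
and output $\widehat V_{\hat\imath}$ clipped to $[0,1]$.

The *Laguerre estimator* $\widehat V_{\mathsf L}$ is this procedure with
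$$U=\min\{|T|/\tau,1\},\qquad\tau=\log(4\log k),$$
where $T\in\mathbb R^2$ has density proportional to $\exp(-\cosh|s|)$.

**Theorem 1.** *For every $\delta\in(0,\frac12]$, there are $\eta$, $K$ and $C_\delta$, depending only on $\delta$, such that for all $k,n,\pi_{\mathsf t},\pi_{\mathsf b}$ and $f$,*
$$\mathbb E\big[(\widehat V_{\mathsf L}-V)^2\big]\le C_\delta\,\mathcal E^2\Big(\frac{n\pi_{\mathsf b}}{(1+\delta)\kappa_k+C_\delta}\Big).$$

The proof is in Section 4.1.

### 3.2 Is the Laguerre estimator instance-optimal?

The same function $\mathcal E$ limits the oracle.

**Theorem 2.** *Let $B=1$ if $\Gamma\ge\frac2\delta\log^2k$, and $B=\frac9\delta k^{2/\sqrt\Gamma}$ otherwise. For all $m,\pi_{\mathsf t}$ and $\pi_{\mathsf b}$,*
$$\mathcal R_m^{\delta,\Gamma}(\pi_{\mathsf t};\pi_{\mathsf b})\ge c_\delta\,\mathcal E^2\big((1+\delta)Bm\pi_{\mathsf b}\big).$$

The proof is in Section 4.3. Since $\mathcal E$ is nonincreasing, the two theorems give our main guarantee.

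**Corollary 1.** *For every target policy, $\mathcal C^{\delta,\Gamma}_{n,m}(\widehat V_{\mathsf L};\pi_{\mathsf t})\le C_\delta$ under either of the following conditions:*

*(a) $\Gamma\ge\frac2\delta\log^2k$ and $n\ge\{(1+\delta)^2\kappa_k+C_\delta\}\,m$;*

*(b) $\Gamma\ge4$ and $n\ge C_\delta(1+\kappa_k)\,k^{2/\sqrt\Gamma}\,m$.*

The estimator does not depend on $\Gamma$. Part (a) shows that the large gap found in [MZJW21] requires precise knowledge. If even one percent of the log may come from an unknown policy, then knowing the rest exactly saves only a factor $O((\log\log k)^2)$ in sample size, on any instance.

### 3.3 Is the price necessary?

Neither factor in Corollary 1 can be removed.

**Theorem 3.** *Let $\pi_{\mathsf t}$ be uniform on $[k]$, and let $\widehat V$ be any estimator that does not depend on $\pi_{\mathsf b}$.*

*(a) Let $\delta\in(0,\frac12)$, $k\ge C_\delta$ and $n\ge k\log^2k$. If $n\le(1-2\delta)\kappa_k\,m$, then for every $\Gamma$,*
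$$\mathcal C^{\delta,\Gamma}_{n,m}(\widehat V;\pi_{\mathsf t})\ge\exp\big((\log k)^{c_\delta}\big).$$

*(b) For every $D\ge1$ there is $c_D>0$ with the following property. If $4\le\Gamma\le c_D\log^2k$, $n=\lfloor k/\log k\rfloor$ and $n\le k^{c_D/\sqrt\Gamma}m$, then $\mathcal C^{\delta,\Gamma}_{n,m}(\widehat V;\pi_{\mathsf t})\ge D$.*

The proof is in Section 4.4.

For $\Gamma\ge\frac2\delta\log^2k$ and large $k$, there is thus a sharp threshold at $n/m=(1+O(\delta))\kappa_k$. Above it, the competitive ratio is bounded. Below it, the worst-case ratio grows faster than every power of $\log k$.

For $\Gamma\ll\log^2k$, the price lies between $k^{c_D/\sqrt\Gamma}$ and $O(\kappa_kk^{2/\sqrt\Gamma})$. Constant-factor knowledge is therefore worth a polynomial factor in sample size.

The following intuition, which the proofs do not rely on, explains $\kappa_k$. As a function of $x=\sqrt\mu$, the bias of a weight function with acceptable variance behaves like an even function $F$ of bandwidth $\sigma=2\sqrt{\log k}$, with $F(0)=1$. An oracle that knows the relevant scale $x$ obtains bias about $e^{-\sigma x}$ there. However, such functions obey
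$$\int_0^\infty\frac{\log(1/|F(x)|)}{x^2}\,dx\le\frac{\pi\sigma}2.$$
Bias $e^{-\theta\sigma x}$ at all scales from $(\log k)^{-1/2}$ to $(\log k)^{1/2}$ then forces $\theta\le\pi/(2\log\log k)$. Compensating takes $\theta^{-2}$ times as many samples.

### 3.4 Adaptation to the minimum exploration probability

Let $\Pi(\nu)=\{\pi:\min_a\pi(a)\ge\nu\}$. Let $\mathcal R^\star(\pi_{\mathsf t},m,\nu)$ be the minimax risk over $\Pi(\nu)$ and all $f$, with $m$ samples and $\nu$ known. These classes are nested, which makes adaptation cheaper.

**Theorem 4.** *There is an estimator $\widehat V$, not depending on $\nu$, such that for all $\pi_{\mathsf t}$, all $\nu\in[0,\frac1{2k}]$ and all $n\ge192m$,*
$$\sup_{\pi_{\mathsf b}\in\Pi(\nu),\,f}\mathbb E_{(\pi_{\mathsf b}\otimes f)^n}\big[(\widehat V-V)^2\big]\le C\,\mathcal R^\star(\pi_{\mathsf t},m,\nu).$$

The proof is in Section 4.5. The Chebyshev estimator of [MZJW21] is optimal in the same sense, up to a constant factor in the sample size, and the lower bound there also assumes $\nu\le\frac1{2k}$. That estimator needs $\nu$ and a delocalized target. Theorem 4 needs neither.

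## 4 Proofs

### 4.1 Proof of Theorem 1

The first lemma reduces the risk of procedure (5) to a bias bound.

**Lemma 1.** *Run procedure (5) with arbitrary mixing variables, which may depend on $a$ and $i$, and let $h_{a,i}$ be the resulting weights. Let $\lambda\in\mathbb R^k_+$ satisfy $\eta\mu\ge(12+1/\eta)\lambda$. Suppose that*
$$\sum_at_a|\mathbb Eh_{a,i}(N_a)|\le K\varepsilon_i\qquad\text{whenever }\varepsilon_i\ge\mathcal E(\lambda).$$
*Then the mean-squared error is at most $C_{\eta,K}\,\mathcal E^2(\lambda)$.*

The second lemma analyzes two mixing laws. The first works at all scales, and the second is tuned to one scale.

**Lemma 2.** *(a) For $0<b<\pi/2$ and $x\ge0$, we have $|\mathbb EJ_0(x\min\{|T|,\tau\})|\le C_be^{-bx}+C/k$.*

*(b) For $z\ge0$, let $U_z=\sqrt{1-Y^2}$, where $Y$ has density proportional to $e^{zy}$ on $[-1,1]$. Then $|\mathbb EJ_0(xU_z)|\le z/\sinh z$ for all $x\ge z$, where the ratio is $1$ at $z=0$.*

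These are proved in Appendices A and B.

Put $b=(1-\eta)\pi/2$ and $\lambda=n\pi_{\mathsf b}/\kappa$, where
$$\kappa=\max\Big\{\frac{(2\tau/\pi)^2}{(1-\eta)^5},\ \frac{12+1/\eta}{\eta(1-\eta)}\Big\}.$$
For $\eta$ small in terms of $\delta$, we have $\kappa\le(1+\delta)\kappa_k+C_\delta$. Since $\mu=(1-\eta)\kappa\lambda$, the condition on $\lambda$ in Lemma 1 holds.

Fix $\varepsilon_i\ge\mathcal E(\lambda)$ and write $L_a=L_a(\varepsilon_i)$. The number $x=2(1-\eta)\sqrt{\mu_aL_a}/\tau$ satisfies $bx\ge2\sqrt{\lambda_aL_a}$. By (4) and Lemma 2(a),
$$\sum_at_a|\mathbb Eh_{a,i}(N_a)|\le C_b\sum_at_ae^{-2\sqrt{\lambda_aL_a}-9\lambda_a}+\frac Ck\sum_at_ae^{-\lambda_a}.$$
By (2), the first sum is at most $\varepsilon_i$. Each term of the second is at most $t_a/\sqrt{1+\lambda_a}\le\varepsilon_i$. Lemma 1 with $K=C_b+C$ completes the proof. ∎

### 4.2 Priors for the lower bounds

We use deterministic rewards $r\in\{0,1\}^k$ and random intensities $\lambda'\in\mathbb R_+^k$. The *Poisson data* consist of independent counts $N_a\sim\mathsf{Poi}(\lambda'_a)$, together with $r_a$ whenever $N_a\ge1$. The following form of Le Cam's method transfers lower bounds to a fixed sample size.

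**Lemma 3.** *Let $\Xi_+$ and $\Xi_-$ be priors on $(\lambda',r)$ with $\|\lambda'\|_1\ge m$ almost surely. Suppose that the two laws of the Poisson data are within total variation $1/10$. Let $\Omega_\pm$ be sets with $\Xi_\pm(\Omega_\pm)\ge9/10$, such that $V\ge v_0+\Delta$ on $\Omega_+$ and $V\le v_0-\Delta$ on $\Omega_-$, where $\Delta>0$. Then every estimator based on $m$ samples has mean-squared error at least $\Delta^2/10$ at some $(\lambda',r)\in\Omega_+\cup\Omega_-$, under the behavior policy $\lambda'/\|\lambda'\|_1$.*

The proof is in Appendix C.

Our priors are products over actions. For one action, take a signed measure $\zeta$, a positive measure $\omega$ and a default intensity $\lambda^\circ$. Put $Q=|\zeta|+\omega$, and choose a strength $\alpha$ with $\alpha Q(\mathbb R)\le1$. The associated *pair of priors* $\Xi_\pm$ has three components:

- With mass $\alpha|\zeta|(d\lambda')$, draw $\lambda'$. Set $r=1$ if the sign of $\zeta$ at $\lambda'$ is $\pm$, and $r=0$ otherwise.
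- With mass $\alpha\omega(d\lambda')$, draw $\lambda'$ and let $r$ be a fair coin.
- With the remaining mass, set $(\lambda',r)=(\lambda^\circ,0)$.

Write $d_j=\int q_j\,d\zeta$ and $w_j=\int q_j\,d\omega$. The two data laws agree on $\{N=0\}$. For $j\ge1$, each of the outcomes $(j,0)$ and $(j,1)$ has probability at least $\alpha w_j/2$, and its two probabilities differ by $\alpha|d_j|$. Therefore
$$\mathbb E_+r-\mathbb E_-r=\alpha\zeta(\mathbb R),\qquad\mathsf{TV}\le\alpha\sum_{j\ge1}|d_j|,\qquad\chi^2\le4\alpha\sum_{j\ge1}\frac{d_j^2}{w_j}.\tag{6}$$

The next lemma is the main construction. We use it with $\gamma=0$ for the oracle lower bound, and with $\gamma>0$ for the price of adaptation.

**Lemma 4.** *Let $u>0$, $\sigma\ge8u$, $\rho\in[0,\frac12]$ and $\gamma,M\ge0$, with $\rho\gamma=0$. There are $\zeta$ and $\omega$ on $[u^2,\infty)$ such that:*

*(i) $\zeta(\mathbb R)\ge\frac1{16}\exp\{-\sigma u+\gamma u\log(1+M/u)\}$;*

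*(ii) $\int e^{\rho\lambda}\,dQ\le e^{\gamma M}$, $\ \int\lambda\,dQ\le2u^2e^{\gamma M}$, and $\int e^{-\pi\gamma\sqrt\lambda/2}\,dQ\le1$;*

*(iii) the pair of strength $\alpha$ has $\chi^2\le\alpha\exp\{2\gamma M-(1-\rho)\sigma^2/4\}$.*

The proof is in Appendix D.

### 4.3 Proof of Theorem 2

The local risk $\mathcal R$ is nondecreasing in $\Gamma$, so we may assume $\Gamma<\infty$. Let $\lambda=m\pi_{\mathsf b}$ and $v^2=\sum_at_a^2/(1+\lambda_a)$.

**Step 1: reward noise.** Under $\pi_{\mathsf b}$, compare Bernoulli rewards with means $\frac12$ and $\frac12+\Delta_a$, where $\Delta_a=t_a/\{4v(1+\lambda_a)\}\le\frac14$. The two values differ by $v/4$. The Kullback–Leibler divergence between the samples is at most $4\sum_a\lambda_a\Delta_a^2\le\frac14$. The two-point bound gives $\mathcal R\ge cv^2>0$.

Set $\varepsilon=C_1\sqrt{\mathcal R}$, where $C_1$ will be large in terms of $\delta$. Write $L_a=L_a(\varepsilon)$ and $\bar\lambda=(1+\delta)B\lambda$, and define
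$$\psi_a=\exp\Big(-2\sqrt{\bar\lambda_aL_a}-9\bar\lambda_a\Big),\qquad S=\sum_{a:\,t_a\ge\varepsilon/k}t_a\psi_a.$$
The omitted actions have total target mass at most $\varepsilon$. So if $S\le\varepsilon$, then $\mathcal E(\bar\lambda)\le2\varepsilon$ and the theorem follows. We assume $S>\varepsilon$ and derive a contradiction.

**Step 2: a pair for each action.** Give each omitted action the fixed parameters $(\lambda_a,0)$. The remaining actions have $L_a\le\log k$. Put
$$\rho=\frac\delta{1+\delta},\qquad u_0^2=\frac{\log k}{\rho\Gamma}.$$
Call an action *rare* if $B>1$ and $B\lambda_a<u_0^2$, and *regular* otherwise. For any strength $\alpha_a\le1$, we construct a pair satisfying
$$\lambda_a'\ge\lambda_a,\quad\mathbb E(\lambda'_a-\lambda_a)\le2\alpha_a\lambda_a,\quad\mathbb P(\lambda_a'>\Gamma\lambda_a)\le\frac{\alpha_a}k,\quad\mathbb E_+r_a-\mathbb E_-r_a\ge\alpha_ag_a,\tag{7}$$
with $g_a$ specified below.

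*Regular actions.* Apply Lemma 4 with
$$\gamma=0,\qquad u^2=\max\{\lambda_a,u_0^2\},\qquad\sigma=2\sqrt{(1+\delta)L_a}+8u,$$
and take $\lambda^\circ=u^2$. Then multiply the drawn intensity by $\lambda_a/u^2\le1$. This thins the data, so it cannot increase $\chi^2$. Since $e^{-\rho\Gamma u^2}\le1/k$, parts (i) and (ii) give (7) with $g_a=e^{-\sigma u}/16$. Moreover,
$$(1-\rho)\sigma^2/4-\sigma u\ge(1-\rho)(\sigma-8u)^2/4=L_a.$$
Part (iii) therefore yields
$$\chi_a^2\le\alpha_ae^{-\sigma u-L_a}\le16\alpha_ag_at_a/\varepsilon.\tag{8}$$

*Rare actions.* Let $d=\lceil\sqrt\Gamma\rceil$. The error of best uniform approximation of $1/x$ on $[1,\Gamma]$ by polynomials of degree less than $d$ is
$$\frac12\big(1+\Gamma^{-1/2}\big)^2\Big(\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\Big)^d$$
[Tim63, Section 2.11.1]. This is at least $1/54$ for $\Gamma\ge4$. By the Hahn–Banach theorem, there is a signed measure $\zeta'$ on $[1,\Gamma]$ with $|\zeta'|(\mathbb R)=1$ that annihilates these polynomials and has $\int x^{-1}d\zeta'\ge1/54$.

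Use $\zeta(dx)=x^{-1}\zeta'(dx)$, $\omega=0$ and $\lambda^\circ=1$, and multiply the drawn intensity by $\lambda_a$. Then (7) holds with $g_a=1/54$.

Let $z=2\Gamma\lambda_a$. Since $\rho B\ge2ek^{2/\sqrt\Gamma}$, rarity implies
$$\frac{ez}d\le\frac{\log k}{\sqrt\Gamma}\,k^{-2/\sqrt\Gamma}\le k^{-1/\sqrt\Gamma}.$$
In particular, $z\le d$ and $\lambda_a\le1$. The moments of $\zeta$ of orders $1,\dots,d$ vanish. Expanding $q_j(\lambda_ax)$ in powers of $x$ and using (6), we obtain
$$\mathsf{TV}_a\le\alpha_a\sum_{i>d}\frac{z^i}{i!}\le\alpha_a\Big(\frac{ez}d\Big)^d\le\frac{\alpha_a}k.\tag{9}$$

**Step 3: choosing the strengths.** We claim that $\psi_a\le C_0e^{-\lambda_a}g_a$ with $C_0=16e^{12}$. There are three cases.

- For rare actions, this follows from $\lambda_a\le1$.
- For regular actions with $u^2\le B\lambda_a$, we have $\lambda_a+\sigma u\le2\sqrt{\bar\lambda_aL_a}+9\bar\lambda_a$.
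- Other regular actions exist only if $B=1$. They have $u^2=u_0^2\le1/\log k$, so $\lambda_a+\sigma u\le12$.

Let $\alpha_0=\delta/100$ and
$$\alpha_a=\frac{\alpha_0\,\varepsilon\,\psi_a}{C_0\,S\,g_a}\le\alpha_0e^{-\lambda_a}.$$
Under the product priors, the means of $V$ differ by some $G\ge\alpha_0\varepsilon/C_0$. By (8), the $\chi^2$-divergences of the regular actions sum to at most $\alpha_0$. Pinsker's inequality and (9) then bound the total variation distance by $\sqrt{\alpha_0/2}+\alpha_0<1/10$.

By (7) and Markov's inequality, with probability at least $0.97$ we have $m\le\|\lambda'\|_1\le(1+\delta)m$ and $\lambda'\le\Gamma\lambda$. On this event, $\lambda'/\|\lambda'\|_1\in\mathcal N_{\delta,\Gamma}(\pi_{\mathsf b})$.

Under either prior,
$$\mathsf{Var}(V)\le\sum_at_a^2\alpha_a\le v^2\le C\varepsilon^2/C_1^2.$$
For large $C_1$, the value $V$ is thus within $G/4$ of its mean with probability at least $0.95$. Lemma 3 with $\Delta=G/4$ gives
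$$\mathcal R\ge\frac{G^2}{160}\ge\frac{\alpha_0^2C_1^2}{160\,C_0^2}\,\mathcal R.$$
This is a contradiction when $C_1$ is large. ∎

### 4.4 Proof of Theorem 3

Write $\ell=\log k$. In both parts, we construct priors on behavior policies that are individually easy for the oracle but hard as a mixture.

#### 4.4.1 Proof of part (a)

Fix $\eta\in(0,\frac14]$ so small that
$$(1-\eta)^3\sqrt{\frac{1-\delta}{1-2\delta}}\ge1+4\eta.\tag{10}$$
All limits are as $k\to\infty$.

**Step 1: the oracle.** Given $\pi_{\mathsf b}$, define
$$z_a=2(1-\eta)\sqrt{(1-\eta)(1-\delta)m\pi_{\mathsf b}(a)\,\ell}.$$
The oracle applies $\widehat V[h]$ to its $m$ samples, with weights (3) at level $\ell$ and mixing variables $U_{z_a}$. Under any policy $\pi\ge(1-\delta)\pi_{\mathsf b}$, equation (4) and Lemma 2(b) give
$$|\mathbb Eh_a(N_a)|\le z_a/\sinh z_a\le C_\eta e^{-(1-\eta)z_a}.$$
Since $|h_a|\le k^{(1-\eta)/2}$, the variance is at most $4k^{-\eta}$. Hence, for every $\Gamma$,
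$$\mathcal R_m^{\delta,\Gamma}(\pi_{\mathsf t};\pi_{\mathsf b})\le\Big(\frac{C_\eta}k\sum_ae^{-(1-\eta)z_a}\Big)^2+4k^{-\eta}+e^{-\eta^2m/2}.\tag{11}$$

**Step 2: the priors.** Apply Lemma 4 with
$$\rho=0,\quad u=\ell^{\eta-1/2},\quad M=\sqrt\ell,\quad\sigma=2(1+\eta)\sqrt\ell,\quad\gamma=\frac{2(1+4\eta)\sqrt\ell}{\log\ell}.$$
Give each action $a<k$ the resulting pair, with strength $\alpha=e^{-\gamma M}=k^{-o(1)}$ and default intensity $\ell^{3/2}$. Give action $k$ the fixed parameters $(n,0)$.

By part (iii), each action has $\chi^2\le k^{-(1+\eta)^2+o(1)}$. The total variation distance between the two data laws therefore tends to zero. Next,
$$\gamma u\log(1+M/u)-\sigma u\ge2\ell^\eta\{(1+4\eta)(1-\eta)-(1+\eta)\}\ge2\eta\ell^\eta.$$
By part (i), the means of $V$ differ by
$$G\ge\frac\alpha{32}\exp(2\eta\ell^\eta).$$
Since $\mathsf{Var}(V)\le1/k=o(G^2)$, the value $V$ is within $G/4$ of its mean with probability tending to one.

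**Step 3: the comparison.** Part (ii) gives $\mathbb E\lambda'_a\le2+\ell^{3/2}$ for $a<k$. As $n\ge k\ell^2$, we have $n\le\|\lambda'\|_1\le(1+\eta)n$ with probability tending to one.

Part (ii) and the choice of default intensity also give $\mathbb Ee^{-\pi\gamma\sqrt{\lambda_a'}/2}\le2\alpha$ for every $a$. So with probability at least $0.95$,
$$\frac1k\sum_ae^{-\pi\gamma\sqrt{\lambda'_a}/2}\le40\alpha.$$

Let $\Omega_\pm$ be the intersection of these two events with the event from Step 2. On $\Omega_\pm$, the policy $\pi_{\mathsf b}=\lambda'/\|\lambda'\|_1$ satisfies
$$m\pi_{\mathsf b}(a)\ge\frac{(1-\eta)\lambda'_a}{(1-2\delta)\kappa_k}.$$
Using (10) and $\sqrt{\kappa_k}=\frac2\pi\log\ell$, we obtain $(1-\eta)z_a\ge\pi\gamma\sqrt{\lambda'_a}/2$. For large $k$ we have $m\ge k$, so the last two terms of (11) are $o(\alpha^2)$. The local risk is thus at most $C_\eta\alpha^2$ throughout $\Omega_+\cup\Omega_-$.

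By Lemma 3, applied with $n$ samples, $\widehat V$ has risk at least $G^2/160$ at some point of this set. Its competitive ratio is therefore at least $c_\eta\exp(4\eta\ell^\eta)$, which exceeds $\exp(\ell^{\eta/2})$ for large $k$. ∎

#### 4.4.2 Proof of part (b)

Taking $c_D$ small forces $k$ to be large, because $4\le c_D\ell^2$.

**Step 1: the priors.** Apply Lemma 4 with $\rho=\gamma=0$, $u^2=n/k$ and $\sigma=4\sqrt\ell$. Give every action the pair with $\alpha=1$ and $\lambda^\circ=u^2$.

Each action has $\chi^2\le k^{-4}$. The means of $V$ differ by at least $e^{-4}/16$, and $\mathsf{Var}(V)\le1/k$. Also $\|\lambda'\|_1\ge n$ and $\mathbb E\|\lambda'\|_1\le3n$, so $\|\lambda'\|_1\le60n$ with probability at least $0.95$. By Lemma 3, the risk of $\widehat V$ is at least a universal constant $c_0>0$ at some $\pi_{\mathsf b}\ge\mathbf 1/(60k)$.

**Step 2: the oracle.** We show that the local risk at any such $\pi_{\mathsf b}$ is at most $c_0/D$. The oracle Poissonizes with $\eta=\frac12$ and keeps each observation of action $a$ with probability $1/(60k\pi_{\mathsf b}(a))$. Under every policy in the neighborhood, all intensities then lie in
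$$[\Lambda/(2\Gamma),\Lambda],\qquad\Lambda=\frac{\Gamma m}{120k}.$$

Let $P(x)=\sum_ib_ix^i$ be the Chebyshev polynomial of this interval, normalized by $P(0)=1$. Take its degree to be $d=\lceil D_1\sqrt\Gamma\rceil$, where $D_1\ge1$. Then $|P|\le2e^{-D_1}$ on the interval, and $|P|\le1$ on $[0,\Lambda]$. The roots of $P$ are positive, so the extremal growth property of Chebyshev polynomials gives
$$\sum_i|b_i|\Lambda^i=P(-\Lambda)\le6^d.$$

The oracle uses $h(j)=\sum_ib_i(j)_i$, where $(j)_i$ is the falling factorial. For $N\sim\mathsf{Poi}(\mu)$, we have $\mathbb Eh(N)=P(\mu)$ and
$$\mathbb E(N)_i^2=\sum_{l=0}^i\binom il^2l!\,\mu^{2i-l}\le\mu^i(\mu+i)^i.$$
By Minkowski's inequality, $\mathbb Eh(N)^2\le36^d(1+d/\Lambda)^d$ whenever $\mu\le\Lambda$.

Put $\theta=\ell/\sqrt\Gamma\ge c_D^{-1/2}$. Then $d\le2D_1\ell/\theta$ and $d/\Lambda\le480D_1\theta e^{c_D\theta}$. It follows that
$$\log\mathbb Eh(N)^2\le2D_1\ell\Big\{\frac{\log36+\log(1+480D_1\theta)}\theta+c_D\Big\}\le\frac\ell2$$
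once $c_D$ is small in terms of $D_1$. By (1), the local risk is at most $4e^{-2D_1}+4k^{-1/2}+e^{-m/8}$. Since $m\ge nk^{-c_D/2}$, choosing $D_1$ large and then $c_D$ small makes this at most $c_0/D$. ∎

### 4.5 Proof of Theorem 4

**Upper bound.** Let $s_i$ be the least $s\ge0$ with $\mathcal E(s\mathbf 1)\le\varepsilon_i$. This number depends only on the target. Run procedure (5) with $\eta=\frac12$ and $K=2$. For action $a$ and index $i$, use the mixing variable $U_z$ with $z=\sqrt{32s_iL_a(\varepsilon_i)}$.

Let $\pi_{\mathsf b}\in\Pi(\nu)$ and $\lambda=(n\nu/64)\mathbf 1$, so that $\mu\ge32\lambda$. If $\varepsilon_i\ge\mathcal E(\lambda)$, then $\mu_a\ge32s_i$. Equation (4), Lemma 2(b) and the inequality $z/\sinh z\le2e^{-z/2}$ give
$$\sum_at_a|\mathbb Eh_{a,i}(N_a)|\le2\sum_at_a\exp\Big(-16s_i-2\sqrt{s_iL_a(\varepsilon_i)}\Big)\le2\varepsilon_i.$$
By Lemma 1, the risk is at most $C\mathcal E^2(\lambda)\le C\mathcal E^2(3m\nu\mathbf 1)$.

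**Lower bound.** For $j=1,2$, let $\pi^{(j)}$ give probability $2\nu$ to every action except $j$, which receives the rest. Then $\mathcal N_{1/2,\infty}(\pi^{(j)})\subseteq\Pi(\nu)$. Theorem 2 gives
$$\mathcal R^\star(\pi_{\mathsf t},m,\nu)\ge c\max_{j=1,2}\mathcal E^2\big(\tfrac32m\pi^{(j)}\big).$$
Each coordinate equals $3m\nu$ in at least one of the two vectors $\frac32m\pi^{(j)}$. Adding their inequalities (2) shows that $\mathcal E(3m\nu\mathbf 1)\le2\max_j\mathcal E(\frac32m\pi^{(j)})$. ∎

## 5 Discussion

We have measured the value of approximate knowledge of the behavior policy in units of samples. Knowledge coarser than a factor of order $\log^2k$ is worth a factor $(\frac2\pi\log\log k)^2$ on the worst instances and no more on any other. Finer knowledge is worth $k^{\Theta(1/\sqrt\Gamma)}$, up to that factor. One estimator attains both bounds. Three questions remain.

**The exponent for accurate knowledge.** For $\Gamma\ll\log^2k$, we have not identified the constant in the exponent, or how it depends on the allowed competitive ratio.

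**Practical tuning.** We did not optimize $C_\delta$, which dominates $\kappa_k$ for realistic $k$. We have not studied the estimator numerically.

**Unknown target weights.** Theorem 1 applies to finite contextual bandits with a known context distribution, by treating context–action pairs as actions. With an unknown context distribution or unknown transitions, the weights $t_a$ must also be estimated, and the local risk may take a different form.

## A Proof of Lemma 1

Write $\varepsilon_*=\mathcal E(\lambda)$. The hypothesis implies $\lambda\le\mu$, and so $\|\lambda\|_1\le n$.

**Consequences of (2).** Since $2\sqrt{\lambda L}\le\eta L+\lambda/\eta$, for every $\varepsilon\ge\varepsilon_*$ we have
$$t_a\le\varepsilon_*\sqrt{1+\lambda_a},\qquad\sum_at_ae^{-\eta L_a(\varepsilon)-(9+1/\eta)\lambda_a}\le\varepsilon_*.\tag{12}$$

We also need a lower bound on $\varepsilon_*$. By (2), the actions with $\lambda_a(1+L_a(\varepsilon_*))<1$ have total target mass at most $e^{11}\varepsilon_*$. Every other action has $t_a\le2\varepsilon_*\lambda_a$. Indeed, this follows from (12) if $\lambda_a\ge1$. If $\lambda_a<1$, then $L_a(\varepsilon_*)>0$ and
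$$t_a=\varepsilon_*e^{-L_a(\varepsilon_*)}\le\frac{\varepsilon_*}{1+L_a(\varepsilon_*)}\le\varepsilon_*\lambda_a.$$
Summing over $a$ gives $\varepsilon_*\ge1/(e^{11}+2n)$.

Hence the Poissonization cost is at most $C_\eta\varepsilon_*^2$. Also, the largest grid index $i_*$ with $\varepsilon_{i_*}\ge\varepsilon_*$ satisfies $\varepsilon_{i_*}<2\varepsilon_*$.

**Decomposition.** Put $\widetilde r_a=\widehat r_a$ if $N_a\ge1$, and $\widetilde r_a=r_a$ otherwise. Then $\mathbb E[\widetilde r_a\mid N_a]=r_a$, and $\widehat V_i=V+W-Z_i$, where
$$W=\sum_at_a(\widetilde r_a-r_a),\qquad Z_i=\sum_a\xi_{a,i},\qquad\xi_{a,i}=t_a\widetilde r_ah_{a,i}(N_a).$$
The term $W$ does not depend on $i$. Rewards have variance at most $\frac14$, and
$$\mathbb E\frac{\mathbb 1\{N_a\ge1\}}{N_a}\le\mathbb E\frac2{N_a+1}\le\frac4{1+\mu_a}.$$
Thus $\mathbb EW^2\le\sum_at_a^2/(1+\mu_a)\le\varepsilon_*^2$.

**Tails of $Z_i$.** Fix $i\le i_*$ and write $L_a=L_a(\varepsilon_i)$. For $p\in\{1,3\}$, use (4), the identity $t_a^2e^{L_a}=t_a\max\{t_a,\varepsilon_i\}$, and the first part of (12):
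$$\mathbb E\xi_{a,i}^{2p}\le(t_a^2e^{L_a})^pe^{-\eta L_a-\eta\mu_a}\le t_a\,\varepsilon_*^{p-1}\varepsilon_i^p(1+\lambda_a)^{p-1/2}e^{-\eta L_a-\eta\mu_a}.$$
The hypothesis on $\mu$ and the second part of (12) give $\sum_a\mathbb E\xi_{a,i}^{2p}\le(\varepsilon_i\varepsilon_*)^p$. By Rosenthal's inequality,
$$\mathbb E(Z_i-\mathbb EZ_i)^6\le C\Big\{\Big(\sum_a\mathbb E\xi_{a,i}^2\Big)^3+\sum_a\mathbb E\xi_{a,i}^6\Big\}\le C(\varepsilon_i\varepsilon_*)^3.$$
Since $|\mathbb EZ_i|\le K\varepsilon_i$, we conclude that
$$\mathbb P\big(|Z_i|>(K+1)\varepsilon_i\big)\le C(\varepsilon_*/\varepsilon_i)^3.$$

**The selected index.** Let $I$ be the first $i\le i_*$ with $|Z_i|>(K+1)\varepsilon_i$, and let $I=i_*+1$ if there is none. If $I\ge1$, the tests in (5) pass for all $l<I$. Hence $\hat\imath\ge I-1$, and
$$|\widehat V_{\hat\imath}-V-W|\le(K+1)\varepsilon_{I-1}+3(K+1)\sum_{l\ge I}2^{-l}=8(K+1)2^{-I}.$$
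So the clipped output has error at most $|W|+8(K+1)2^{-I}$. This bound also holds when $I=0$, because the error is at most one. Finally,
$$\mathbb E4^{-I}\le\varepsilon_*^2+C\sum_{i\le i_*}\varepsilon_i^2(\varepsilon_*/\varepsilon_i)^3\le C\varepsilon_*^2.\qquad∎$$

## B Proof of Lemma 2

**Part (a).** By rotational symmetry, $\mathbb EJ_0(x|T|)=\mathbb Ee^{ixT_1}$. The function $\exp(-\cosh\sqrt{s_1^2+s_2^2})$ is entire in $s_1$. For $0\le y\le b$, write
$$(s_1+iy)^2+s_2^2=(\xi+i\upsilon)^2.$$
Then $\xi^2-\upsilon^2=|s|^2-y^2$ and $\xi^2+\upsilon^2\le|s|^2+y^2$. Hence $|\upsilon|\le b$ and $\xi^2\ge|s|^2-b^2$, which gives
$$\operatorname{Re}\cosh(\xi+i\upsilon)=\cosh\xi\,\cos\upsilon\ge\tfrac12(\cos b)(|s|^2-b^2).$$
This bound allows us to shift the $s_1$-integral to $\mathbb R+ib$, and it yields $|\mathbb Ee^{ixT_1}|\le C_be^{-bx}$.

Since $|J_0|\le1$, clipping $|T|$ at $\tau$ changes the expectation by at most $2\mathbb P(|T|>\tau)$. As $\mathbb E\exp(\frac12\cosh|T|)<\infty$ and $\frac12\cosh\tau\ge\log k$, this probability is at most $C/k$.

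**Part (b).** If $\Theta$ is uniform on the unit sphere of $\mathbb R^3$, then $\mathbb Ee^{w\cdot\Theta}=\sinh(\sqrt{w\cdot w})/\sqrt{w\cdot w}$. By analyticity, this holds for all $w\in\mathbb C^3$. Taking $w=(ix,0,z)$ and conditioning on $\Theta_3$ gives
$$\frac12\int_{-1}^1e^{zy}J_0\big(x\sqrt{1-y^2}\big)\,dy=\frac{\sin\sqrt{x^2-z^2}}{\sqrt{x^2-z^2}}.$$
For $x\ge z$, the right side has modulus at most one. Dividing by $\frac12\int_{-1}^1e^{zy}dy=\sinh z/z$ proves the claim. ∎

## C Proof of Lemma 3

Suppose that the risk is below $\Delta^2/10$ throughout $\Omega_+\cup\Omega_-$. Put the Poisson observations in random order. If there are at least $m$ of them, apply the estimator to the first $m$. Conditionally on this event, these observations are i.i.d. under the policy $\lambda'/\|\lambda'\|_1$. The event has probability at least $\frac12$, because $m$ is a median of $\mathsf{Poi}(m)$.

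Let $H$ be the event that there are at least $m$ observations and the estimate exceeds $v_0$. By Markov's inequality,
$$\mathbb P_+(H)\ge0.9\cdot0.5\cdot0.9>0.4,\qquad\mathbb P_-(H)\le0.1+0.1.$$
This contradicts the bound on total variation. ∎

## D Proof of Lemma 4

**An analytic function.** On the upper half-plane, let $p=p(w)=\sqrt{u^2-w^2}$ be the principal branch, extended continuously to the real line. Define
$$\Psi(w)=\Big(1+\frac pu\Big)^{-3}\exp\Big\{-\sigma p+\gamma p\log\Big(1+\frac Mp\Big)-\rho w^2\Big\}.$$
This function is analytic, and continuous up to the boundary. It satisfies $\Psi(-\bar w)=\overline{\Psi(w)}$, it is real on $[-u,u]$, and
$$\Psi(0)=\tfrac18\exp\{-\sigma u+\gamma u\log(1+M/u)\}.$$

We record three estimates.

- We have $\operatorname{Re}p\ge\operatorname{Im}w$, because $2(\operatorname{Re}p)^2=|u^2-w^2|+\operatorname{Re}(u^2-w^2)\ge2(\operatorname{Im}w)^2$.
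- We have $|u+p|\ge|w|$, because $|u+p|^2\ge|u+p|\,|u-p|=|w|^2$.
- We have $|p\log(1+M/p)|\le M$, because $|\log(1+z)|\le|z|$ when $\operatorname{Re}z\ge0$.

Hence, for $w=x+iy$ with $y\ge0$,
$$|\Psi(w)|\le(u/|w|)^3\exp\{-\sigma y+\gamma M+\rho y^2-\rho x^2\}.\tag{13}$$
For real $x>u$, we have $p=-is$ with $0<s\le x$. The real part of $p\log(1+M/p)$ is then $s\arctan(M/s)\le\pi x/2$, so
$$|\Psi(x)|\le(u/x)^3e^{\pi\gamma x/2}.\tag{14}$$

**The measures.** Set $y=\sigma/4\ge2u$. Let $\zeta$ be the image under $x\mapsto x^2$ of
$$\frac2\pi\,\frac{\operatorname{Im}\Psi(x)}x\,dx\quad\text{on }(u,\infty).$$
Let $\omega$ be the image under $x\mapsto x^2+y^2$ of
$$\frac{u^3}\pi\,\frac{e^{-\rho(x^2+y^2)}}{(x^2+y^2)^2}\,dx\quad\text{on }\mathbb R.$$

**Proof of (ii).** Direct integration gives
$$\int e^{\rho\lambda}d\omega=\frac{u^3}{2y^3}\le\frac1{16},\qquad\int\lambda\,d\omega\le\frac{u^3}y\le\frac{u^2}2.$$
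By (13) and (14), the three integrals in (ii) with respect to $|\zeta|$ are at most $\frac2{3\pi}e^{\gamma M}$, $\frac2\pi u^2e^{\gamma M}$ and $\frac2{3\pi}$, respectively. Adding the contributions of $\omega$ proves (ii).

**A contour identity.** Let $F=1$ or $F=q_j$. Integrate $F(w^2)\Psi(w)/w$ along the real line, passing above the origin, and move the contour to $\mathbb R+iy$. The move is justified by (13), since $F(w^2)$ is bounded on the strip. Using the symmetry of $\Psi$, we obtain
$$\int F\,d\zeta=F(0)\Psi(0)+\frac1{\pi i}\int_{\mathbb R+iy}F(w^2)\Psi(w)\,\frac{dw}w.\tag{15}$$

**Proof of (i).** Take $F=1$. By (13), the last term of (15) has modulus at most
$$\frac{u^3}{2y^3}\exp\{-\sigma y+\gamma M+\rho y^2\}.$$
If $\gamma=0$, this is at most $e^{-\sigma u}/16=\Psi(0)/2$. If $\rho=0$, note that (15) holds at every height, and letting the height tend to infinity gives $\zeta(\mathbb R)=\Psi(0)$. In both cases $\zeta(\mathbb R)\ge\Psi(0)/2$.

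**Proof of (iii).** Take $F=q_j$ with $j\ge1$, so that $F(0)=0$. On $\mathbb R+iy$ we have $|q_j(w^2)|=e^{2y^2}q_j(|w|^2)$. Equations (13) and (15) give
$$|d_j|\le\exp\{(2+2\rho)y^2-\sigma y+\gamma M\}\,w_j=\exp\{\gamma M-(1-\rho)\sigma^2/8\}\,w_j.$$
Since $\sum_jw_j\le\omega(\mathbb R)\le\frac1{16}$, the claim follows from (6). ∎
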